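# Caterpillar Families Encode Hilbert's Tenth Problem: A Limit on Cataloguing Minimal Perfect Critical Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A leader set controls a Laplacian network exactly when it meets every minimal perfect critical set (MPCS). Dai found four types of MPCS in lobsters, built a leader selection algorithm on them, and left the other types open. We prove that no context-free or multiple context-free grammar can complete this list, even for caterpillars of maximum degree four. Moreover, every recursively enumerable set is encoded by a family of such caterpillars, obtained by repeating fixed blocks along the spine, where one parameter may govern several blocks. It is therefore undecidable whether all members of such a family have a prescribed minimum number of leaders. Finally, we consider random lobsters with independent, identically distributed attachments, among which four basic ones have positive probability. With high probability, any catalogue generated by such a grammar misses linearly many MPCSs. The success probability of Dai's algorithm tends to zero exponentially.

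## 1. Introduction

In a leader-follower network only the leaders receive commands, and one wants as few of them as possible. A natural approach is to learn which substructures must contain a leader, and then to search the network for them. Dai [1] followed this approach for lobsters. The resulting Critical Set Algorithm (CSA) uses four types of MPCS, and it succeeded in more than 98% of random trials with spines of up to 100 vertices. That paper observes that many other MPCSs remain to be found. We ask whether they can all be listed in the same way.

### 1.1 Graphical Model and Notations

Let $G$ be a connected simple graph with Laplacian $L$. The followers obey the consensus dynamics given by $L$, and the states of the leaders are the inputs. The *leader number* $\ell(G)$ is the least size of a leader set that makes this system controllable. A *perfect critical set* is the support of an eigenvector of $L$, and an *MPCS* is such a set that is minimal under inclusion.

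A tree is *$k$-distant* if all its vertices lie within distance $k$ of some longest path. The cases $k=0,1,2$ are paths, caterpillars and lobsters. As in [1], our lobsters consist of a path $v_1\cdots v_n$, the *spine*, with pendant paths of lengths one and two. We do not require the spine to be a longest path. A *letter* records what is attached to one spine vertex, so a word $w$ describes a lobster $T(w)$. Four letters will be used.

| Letter | Attachment |
|---|---|
| $\mathsf b$ | nothing (a *bare* vertex) |
| $\mathsf a$ | one leaf |
| $\mathsf t$ | two leaves (a *twin pair*) |
| $\mathsf h$ | one path of length two (a *leg*) |

If $u$ is a word in $\mathsf a,\mathsf b,\mathsf t$, then $T(\mathsf hu\mathsf h)$ is a caterpillar, because the two legs prolong the spine. Every twin pair is an MPCS, with eigenvalue 1.

Throughout, $0\in\mathbb N$ and
$$\varphi=\tfrac{1+\sqrt5}{2},\qquad \omega=\varphi-1=\varphi^{-1},\qquad \varepsilon=\varphi^2=1+\varphi,\qquad O_+=\mathbb N+\mathbb N\varphi .$$
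The set $O_+$ is closed under addition and multiplication.

### 1.2 Literature Review

The leader-follower model is due to Tanner [2]. Olshevsky [3] proved that choosing the fewest actuated variables of a general linear system is NP-hard. Arithmetic criteria for controllability are known for paths and cycles [4], and starlike trees are studied in [5]. Dai, Yu and Xie [6] described the MPCSs of a path by the odd prime divisors of its order, and treated generalized stars by common divisors. Further work on MPCSs appears in [7]. The closest work to ours is [1], whose Theorems 2, 4 and 5 give the four types. The combinatorial analogue of an MPCS is a minimal fort [8]. Minimal forts of a tree can be counted in linear time [9].

We show that the classification available for paths meets an obstruction already at $k=1$. Theorem 1 encodes every recursively enumerable set in a parametrized family of caterpillars. Theorem 2 rules out a list of all MPCSs by a multiple context-free grammar. Theorems 3 and 4 give the consequences for random lobsters. To our knowledge, no limitation of this kind was known for MPCSs.

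Two ideas are borrowed. Recovering multiplication from addition and multiplication by powers follows Pheidas [10]. Ganardi, Lohrey and Zetzsche [11] used a reduction of this kind for exponent equations in Baumslag–Solitar groups. Excluding grammars by a non-semilinear set of exponents is familiar from word problems of groups [12]. Our contribution is to carry out these computations in an unweighted caterpillar, while controlling every eigenvalue and the exact support of the eigenvector.

### 1.3 Preliminary Results

**Proposition 1** [1, Proposition 1 and Remark 1]

A leader set makes $G$ controllable if and only if it meets every MPCS.

**Proposition 2** (Davis, Putnam, Robinson and Matiyasevich; see [13])

From a program enumerating $A\subseteq\mathbb N$ one can construct a polynomial equation with integer coefficients such that $s\in A$ if and only if the equation has a solution in $\mathbb N$ with $x_1=s$.

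**Proposition 3** [14, 15]

Multiple context-free languages include all context-free languages. They are closed under inverse homomorphisms and under intersection with regular languages, and their Parikh images are semilinear. Semilinear sets are closed under Boolean operations and projections. A semilinear subset of $\mathbb N$ is eventually periodic.

Section 2 introduces shapes and templates and isolates a single MPCS. Section 3 proves the encoding theorem. Section 4 treats catalogues and random lobsters, and Section 5 concludes.

## 2. Shapes of Minimal Perfect Critical Sets

### 2.1 Two Definitions

We picture a vertex set by colouring its vertices black and the others white. A *coloured letter* records an attachment together with the colours of its vertices, including the spine vertex.

**Definition 1**

The *shape* of an MPCS $S$ of a lobster is the coloured word of the shortest stretch of the spine that, with its attachments, contains $S$. A *catalogue* is a set of shapes of MPCSs. It is *grammatical* if it is a Boolean combination of finitely many multiple context-free languages.

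**Definition 2**

A *template* is an expression
$$w(x)=u_0\,w_1^{x_{i_1}}\,u_1\cdots w_r^{x_{i_r}}\,u_r,\qquad x\in\mathbb N^d,$$
where the $u_j,w_j$ are fixed coloured words. A variable may occur more than once. We write $T_x$ for the lobster of $w(x)$ and $S_x$ for its black set.

For example, consider $\mathsf{haa}(\mathsf{baa})^x\mathsf h$, with the spine vertices of $\mathsf h$ and $\mathsf b$ white and all other vertices black. This template describes sets with $4x+8$ vertices, of the kind found in [1, Theorem 5].

The members of any template form a multiple context-free language: use one nonterminal for each variable, with one component for each occurrence. So a catalogue consisting of finitely many such families is grammatical.

### 2.2 The Spine Recurrence

Let $Ly=\lambda y$. If $\lambda\ne1$, a leaf attached to $v$ has value $y_v/(1-\lambda)$. At an interior spine vertex with $j$ leaves and no leg, we therefore have
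$$y_{i+1}=c_jy_i-y_{i-1},\qquad c_j=2+j-\lambda-\frac{j}{1-\lambda}. \tag{1}$$
For every $\lambda$, the equations on a leg $v,v',v''$ attached at $v$ are equivalent to
$$y_{v'}=(1-\lambda)y_{v''},\qquad y_v=(\lambda^2-3\lambda+1)y_{v''}. \tag{2}$$

Call the two roots of $\lambda^2-3\lambda+1$ *golden*. They are conjugate in $\mathbb Q(\sqrt5)$, so the corresponding solutions of (1) starting from $0,1$ vanish at the same places. We compute with $\lambda=2-\varphi$, for which $c_0=\varphi$ and $c_1=1$.

The *state* at $v_i$ is $z=y_i/y_{i-1}\in\mathbb R\cup\{\infty\}$. It is $0$ when $y_i=0$, and it is $\infty$ just after a zero. Put
$$F_c(z)=c-1/z .$$
By (1), reading $\mathsf a$ applies $F_1$ to the state, and reading $\mathsf b$ applies $F_\varphi$. Words are read from left to right. For example, both $\mathsf{aa}$ and $\mathsf{bbbb}$ send $\infty$ to $0$. The spine values along them are $1,1$ and $1,\varphi,\varphi,1$.

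### 2.3 Isolating One MPCS

**Definition 3**

Let $u=g_0\mathsf tg_1\mathsf t\cdots\mathsf tg_K$, where each $g_j$ is a word in $\mathsf a,\mathsf b$. We call $u$ *admissible* if

- it begins and ends with $\mathsf a$;
- no maximal run of letters $\mathsf b$ has length $2\pmod 3$;
- it contains the factor $\mathsf{t\,aa\,t\,bbbb\,t}$.

We call $u$ *resonant* if every $g_j$ sends $\infty$ to $0$.

Run the golden recurrence along $\mathsf hu\mathsf h$, starting with the values $0,1$. Resonance means that the solution vanishes at every $\mathsf t$ and at the last $\mathsf h$. In that case, let $S(u)$ consist of the two legs, the spine vertices with nonzero value, and the leaves of those vertices.

**Lemma 1**

Let $u$ be admissible. Suppose that the word of a lobster contains $\mathsf hu\mathsf h$, and that on each side the next letter is $\mathsf t$ or is absent. Let $X$ consist of the spine vertices of $\mathsf hu\mathsf h$ and all their attachments except the twin pairs.

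(a) If $u$ is not resonant, then no MPCS meets $X$.

(b) If $u$ is resonant, then $S(u)$ is an MPCS, and it is the only one that meets $X$.

**Proof** Let $S$ be an MPCS that meets $X$, with eigenvector $y$ and eigenvalue $\lambda$.

Suppose first that $\lambda=1$. The equation at a leaf forces its neighbour to vanish. Thus $y$ vanishes at the spine vertices of types $\mathsf a$ and $\mathsf t$, and at the middle vertex of each leg. All neighbours of each of the two $\mathsf h$-vertices now vanish. These two vertices have degree at least two, so they vanish too. By (2), so do the tips of their legs.

A maximal run of $\mathsf b$ lies between two zeros and satisfies $y_{i+1}=y_i-y_{i-1}$. Its values are a multiple of $1,1,0,-1,-1,0,\dots$. Since its length is not $2\pmod3$, this multiple is zero. Finally, the equation at each $\mathsf a$-vertex forces its leaf to vanish. Hence $S\cap X=\emptyset$, a contradiction.

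So $\lambda\ne1$. If $y$ were nonzero at a $\mathsf t$-vertex, then $S$ would properly contain its twin pair. Hence $y$ vanishes at every $\mathsf t$-vertex and on its leaves.

Suppose that $y$ vanishes at two consecutive spine vertices of $\mathsf hu\mathsf h$. By (1), it vanishes on this whole stretch and on its leaves. The equations at the two $\mathsf h$-vertices, together with (2), then make it vanish on both legs. This again contradicts $S\cap X\neq\emptyset$. So there are no consecutive zeros on the stretch.

The factor $\mathsf{taat}$ now gives $c_1^2=1$. Since $c_1=(\lambda^2-4\lambda+2)/(1-\lambda)$, either $\lambda$ is golden or $\lambda=(5\pm\sqrt{13})/2$. The factor $\mathsf{tbbbbt}$ gives $c_0^4-3c_0^2+1=0$. Thus $2-\lambda\in\{\pm\varphi,\pm\omega\}$, and $\lambda\in\mathbb Q(\sqrt5)$. Therefore $\lambda$ is golden.

By (2), $y$ vanishes at both $\mathsf h$-vertices, so $u$ is resonant. This proves (a). The equation at each $\mathsf h$-vertex shows that its leg is nonzero. Hence $S\supseteq S(u)$.

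Now let $u$ be resonant. Give the spine vertices of $\mathsf hu\mathsf h$ the values of the golden recurrence, and give their leaves the induced values. At each $\mathsf h$, give the middle vertex of the leg the negative of the value of the adjacent $\mathsf a$-vertex. Determine the tip by (2), and put zero everywhere else. This is an eigenvector with support $S(u)$. The equations outside the stretch hold because both $\mathsf h$-vertices have value zero.

Thus $S(u)$ contains an MPCS. We have shown that every MPCS meeting $X$ contains $S(u)$. This proves (b). ∎

## 3. MPCSs of Caterpillar Families

### 3.1 Words That Compute

**Lemma 2**

Each of the five maps
$$z\mapsto z\pm1,\qquad z\mapsto z\pm\varphi,\qquad z\mapsto\varepsilon z$$
is the action of a concatenation of blocks $\mathsf a$ and $\mathsf b^6$.

**Proof** The map $F_c$ has matrix $M_c=\begin{pmatrix}c&-1\\1&0\end{pmatrix}$. Since
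$$1=2\cos\tfrac\pi3,\qquad \varphi=2\cos\tfrac\pi5,\qquad \omega=2\cos\tfrac{2\pi}5,$$
the maps $F_1,F_\varphi,F_\omega$ have orders $3,5,5$. In particular, $\mathsf b^6$ acts as $F_\varphi$. Since both generators have finite order, the concatenations realize the whole group $\Gamma=\langle F_1,F_\varphi\rangle$.

Direct multiplication gives
$$M_\varphi M_1M_\varphi=\begin{pmatrix}-\omega&-\omega\\ \omega&-1\end{pmatrix}=M_\omega^2,\qquad M_\varphi M_\omega M_\varphi=\begin{pmatrix}-\varphi&0\\0&-\omega\end{pmatrix}.$$
The first identity shows that $F_\omega=(F_\omega^2)^3\in\Gamma$. The second then shows that $\Gamma$ contains $z\mapsto\varepsilon z$.

Finally, $F_cF_{c'}^{-1}$ is the translation by $c-c'$. So $\Gamma$ contains the translations by $\varphi-\omega=1$ and by $\varphi-1$, and hence the translation by $\varphi$. ∎

**Remark 1**

The group $\Gamma$ contains $F_0$ and all translations by elements of the Euclidean ring $\mathbb Z[\varphi]$. It is therefore the Hilbert modular group $\mathrm{PSL}_2(\mathbb Z[\varphi])$. Theorem 5 of [1] assumes that the MPCS contains no bare spine vertex. The letter $\mathsf a$ alone generates a group of order three, which explains the periodic sets found there.

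A *test* is an equation
$$\varepsilon^{m}P(x)=R(x).$$
Here $m$ is either $0$ or one of the variables $x_i\in\mathbb N$, and $P,R$ are affine forms in $x$ with all coefficients in $O_+$.

**Lemma 3**

From a system of $r$ tests one can construct a template $w(x)$ with underlying word $\mathsf hu(x)\mathsf h$. For every $x$, the word $u(x)$ is admissible and has $r+3$ letters $\mathsf t$. Moreover:

(a) $u(x)$ is resonant if and only if $x$ solves the system;

(b) if $x$ solves the system, then $S_x=S(u(x))$;

(c) if $w(x)$ is the shape of an MPCS of any lobster, then $x$ solves the system.

**Proof** Let $p_1,p_\varphi,n_1,n_\varphi,d$ be the words from Lemma 2 that act as $z+1$, $z+\varphi$, $z-1$, $z-\varphi$, $\varepsilon z$, respectively. Every prefix of these words acts as a Möbius map, and so sends exactly one state to $0$. Choose an integer $Z\ge1$ larger than all the finite states that arise in this way. Then:

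$(*)$ If one of the five words is read from a real state $z\ge Z$, none of its spine vertices has value zero.

Put $\zeta=z-Z$ and define
$$e=\mathsf a\,p_1^{Z-1},\qquad \sigma=d\,n_\varphi^{Z},\qquad f=n_1^Z .$$
The word $e$ sends $\infty$ to $Z$. The word $f$ sends $Z+\zeta$ to $\zeta$. The word $\sigma$ multiplies $\zeta$ by $\varepsilon$, because $\varepsilon z-\varphi Z=Z+\varepsilon(z-Z)$.

For $\alpha=i+j\varphi\in O_+$, write $[\alpha]^+=p_1^ip_\varphi^j$ and $[\alpha]^-=n_1^in_\varphi^j$. For an affine form $P=P_0+\sum_iP_ix_i$, put
$$[P]^\pm=[P_0]^\pm\,([P_1]^\pm)^{x_1}\,([P_2]^\pm)^{x_2}\cdots .$$
To the test $\varepsilon^mP=R$ we assign the word
$$g(x)=e\,[P]^+\,\sigma^m\,[R]^-\,f .$$
It sends $\infty$ to $\varepsilon^mP(x)-R(x)$. Let $g_1,\dots,g_r$ be the words assigned to the tests, and set
$$u(x)=\mathsf{aa\,t\,aa\,t\,bbbb\,t}\ g_1(x)\,\mathsf t\cdots g_r(x)\,\mathsf t\ \mathsf{aa}.$$
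Every maximal run of $\mathsf b$ has length four or a multiple of six. So $u(x)$ is admissible, and (a) holds.

We now colour the template.

- The legs are black. The spine vertices of $\mathsf h$ and $\mathsf t$, and all twin pairs, are white.
- The displayed blocks $\mathsf{aa}$ and $\mathsf{bbbb}$ are black.
- The parts $[P]^+\sigma^m[R]^-$ are black.
- In $e$ and $f$, a spine vertex and its leaf are white exactly when the state there is $0$. Here $e$ is read from $\infty$ and $f$ is read from $Z$.

Each repeated block has a fixed colouring, so the result is a template.

Suppose that $x$ solves the system. Within each $g_j$, the value $\zeta$ equals $0$ after $e$ and again before $f$. It increases through $[P]^+$, and each copy of $\sigma$ multiplies it by $\varepsilon$. It then decreases to $0$ through $[R]^-$. Inside a copy of $\sigma$, the subtractions decrease it to a nonnegative value.

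Thus every one of the five basic words between $e$ and $f$ is entered at a state $z\ge Z$. By $(*)$, no spine vertex there has value zero. The words $e$ and $f$ are entered at the states used to colour them. This proves (b).

For (c), a black leg at a white spine vertex forces a golden eigenvalue, by (2). The eigenvector vanishes at the $\mathsf h$- and $\mathsf t$-vertices and is nonzero at the first $\mathsf a$. So $u(x)$ is resonant, and (a) applies. ∎

Tests allow addition and multiplication by powers of $\varepsilon$. The next lemma recovers ordinary multiplication.

**Lemma 4**

Let $p,q,s\in\mathbb N$. Then $s=pq$ if and only if there are $m,m'\in\mathbb N$ and $\alpha,\beta,\gamma,\delta\in O_+$ such that $m=4(p+q+s)+2$ and, with $E=\varepsilon^m$ and $E'=\varepsilon^{m'}$,
$$\begin{aligned}E\alpha+1&=\alpha+E', &\qquad E\beta+p&=\beta+\alpha,\\ E\gamma+q&=\gamma+E'q, & E\delta+s&=\delta+\gamma .\end{aligned}\tag{3}$$

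**Proof** If $s=pq$, take $m'=mp$ and
$$\alpha=\sum_{0\le i<p}E^i,\qquad \beta=\sum_{0\le j<i<p}E^j,\qquad \gamma=q\alpha,\qquad \delta=q\beta .$$

Conversely, suppose that (3) holds. The two equations on the left give $(E-1)\gamma=(E'-1)q=(E-1)\alpha q$, so $\gamma=q\alpha$. The two on the right then give
$$pq-s=(E-1)(\delta-q\beta).$$
Suppose that $pq\ne s$, and take norms from $\mathbb Z[\varphi]$ to $\mathbb Z$. The conjugate of $E$ is $E^{-1}$, and the norm of $\delta-q\beta$ is a nonzero integer. Hence
$$(pq-s)^2\ge E+E^{-1}-2 .$$
Put $N=p+q+s$. The left side is at most $N^4$. On the other hand, $E>2^{4N+2}>N^4+2$. This is a contradiction. ∎

### 3.2 Main Theorem

**Theorem 1**

From a program enumerating $A\subseteq\mathbb N$ one can construct a template $w(x)$ and an integer $K$ with the following properties.

(a) Every $T_x$ is a caterpillar of maximum degree four with exactly $K$ twin pairs.

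(b) If $S_x$ is not an MPCS, then the twin pairs are the only MPCSs of $T_x$, and $\ell(T_x)=K$.

(c) If $S_x$ is an MPCS, then it is the only other one, and $\ell(T_x)=K+1$.

(d) A number $s$ lies in $A$ if and only if $S_x$ is an MPCS for some $x$ with $x_1=s$.

**Proof** Take the equation from Proposition 2 and move its negative terms to the other side. By introducing variables for intermediate results, we turn it into a system of equations $x_i=1$, $x_i=x_j+x_k$ and $x_i=x_jx_k$ over $\mathbb N$. The first two kinds are tests with $m=0$.

Replace each product by the conditions of Lemma 4, using new variables. A variable in $O_+$ is represented as $x'+x''\varphi$ with $x',x''\in\mathbb N$. The six quantities
$$E\alpha,\quad E\beta,\quad E\gamma,\quad E\delta,\quad E'\cdot1,\quad E'q$$
lie in $O_+$. Give each a new variable, defined by one test. The equations (3) and the equation for $m$ are then tests with exponent $0$.

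We obtain a system of $r$ tests whose solution set projects onto $A$ in the first coordinate. Apply Lemma 3 and put $K=r+3$. Part (a) is immediate.

In $T_x$, the set $X$ of Lemma 1 consists of all vertices outside the twin pairs. Consider an eigenvector that vanishes on $X$. Its values on each twin pair sum to zero, so its support is a union of twin pairs. Hence the MPCSs avoiding $X$ are exactly the twin pairs.

By Lemmas 1 and 3, an MPCS meeting $X$ exists if and only if $x$ solves the system, and in that case it is $S_x$. Since $S_x$ always meets $X$, this proves (d) and the descriptions in (b) and (c). The MPCSs are pairwise disjoint, so Proposition 1 gives the leader numbers. ∎

**Corollary 1**

The following problems are undecidable for templates of caterpillars of maximum degree four.

(a) Is the black set of some member an MPCS?

(b) Given $K$, does every member have leader number $K$?

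(c) Is every member controlled by taking one leader from each twin pair, as in Step 1 of CSA?

**Proof** Apply Theorem 1 to an undecidable recursively enumerable set $A$. Substituting a number $s$ for $x_1$ gives another template. A solution to any of the three problems for this template would decide whether $s\in A$. ∎

Every path has leader number one, so $k=1$ is the least value for which problem (b) is undecidable for $k$-distant trees.

## 4. Catalogues and Random Lobsters

### 4.1 A Family That No Grammar Lists

A single test already illustrates the construction. Apply Lemma 3 to
$$\varepsilon^m=i+j\varphi ,$$
and call the resulting template $w_{\rm Fib}(m,i,j)$. Let $\Phi_m$ denote the Fibonacci numbers, with $\Phi_{-1}=1$ and $\Phi_0=0$. Then $\varepsilon^m=\Phi_{2m-1}+\Phi_{2m}\varphi$.

The proof of Theorem 1 shows that the corresponding caterpillar needs five leaders if $(i,j)=(\Phi_{2m-1},\Phi_{2m})$, and four leaders otherwise. In the first case, $w_{\rm Fib}(m,i,j)$ is the shape of an MPCS.

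**Theorem 2**

A grammatical catalogue contains only finitely many of the shapes $w_{\rm Fib}(m,\Phi_{2m-1},\Phi_{2m})$. In particular, it omits infinitely many shapes of MPCSs of caterpillars of maximum degree four.

**Proof** We first show that $\{x:w(x)\in\mathcal C\}$ is semilinear for every template $w$ and every grammatical $\mathcal C$. Since semilinear sets are closed under Boolean operations, it suffices to treat a single multiple context-free language $\mathcal C$.

Take new symbols $U_j,W_j$, and map them to the words $u_j,w_j$ of Definition 2. Intersect the preimage of $\mathcal C$ with $U_0W_1^*U_1\cdots W_r^*U_r$. By Proposition 3, the exponent vectors of the resulting language form a semilinear set. Equating the exponents that share a variable, and then projecting, preserves semilinearity.

Now let $\mathcal C$ be a grammatical catalogue and take $w=w_{\rm Fib}$. By Lemma 3(c), every triple in the semilinear set $\{x:w(x)\in\mathcal C\}$ has the form $(m,\Phi_{2m-1},\Phi_{2m})$. Its projection to the last coordinate is an eventually periodic set of Fibonacci numbers. Such a set is finite. ∎

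### 4.2 Efficiency of Catalogue Algorithms

By a *random lobster* we mean one whose $n$ letters are independent with a fixed common distribution, in which $\mathsf a,\mathsf b,\mathsf t,\mathsf h$ all have positive probability. The first two and last two letters may instead be chosen arbitrarily, for instance to make the spine a longest path. The distribution in [1] is not fully specified, but all four letters satisfy its restriction to at most two attachments.

**Theorem 3**

For every grammatical catalogue $\mathcal C$ and every such distribution, there is $c>0$ such that the following holds for all large $n$. With probability at least $1-e^{-cn}$, the random lobster has at least $cn$ MPCSs that have shapes outside $\mathcal C$ and are each disjoint from every other MPCS.

On this event, any leader set drawn from the catalogued MPCSs needs at least $cn$ further leaders.

**Proof** By Theorem 2, some shape $w_{\rm Fib}(m,\Phi_{2m-1},\Phi_{2m})$ is missing from $\mathcal C$. Let $\mathsf hu\mathsf h$ be its underlying word, and let $D$ be the length of $\mathsf{th}u\mathsf{ht}$.

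The interior of the spine contains $\lfloor(n-4)/D\rfloor$ disjoint windows of length $D$. Independently of the others, each window equals $\mathsf{th}u\mathsf{ht}$ with a fixed positive probability. By Chernoff's bound, linearly many windows do so, except with exponentially small probability.

By Lemmas 1 and 3, each such window contains an MPCS of the missing shape that meets no other MPCS. The last assertion follows from Proposition 1. ∎

CSA has one further device. Its Step 6 adds every bare spine vertex whose predecessor is not bare. This does not prevent failure on long spines.

**Theorem 4**

On a random lobster, CSA finds a controlling leader set with probability at most $(1-\rho)^{\lfloor(n-4)/14\rfloor}$. Here $\rho>0$ is the probability of the 14-letter word
$$\mathsf{t\,h\,aa\,bbbbbb\,aa\,h\,t}.$$

**Proof** Suppose that this word occurs in the interior of the spine. From the first $\mathsf h$ to the second, the golden recurrence has the values
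$$0;\quad 1,1;\quad 0,-1,-\varphi,-\varphi,-1,0;\quad 1,1;\quad 0 .$$
Extend them to the leaves and legs as in Lemma 1, and by zero elsewhere. This gives an eigenvector. We show that CSA places no leader in its support $S$.

Step 1 chooses leaves from twin pairs, and $S$ contains none of these.

Steps 2 and 4 choose from the MPCSs of [1, Theorems 4 and 5]. These have golden eigenvalues and do not contain four consecutive bare spine vertices. The eigenvector of such a set vanishes at both $\mathsf t$-vertices by minimality, and at both $\mathsf h$-vertices by (2). Between the two $\mathsf t$-vertices it is therefore a multiple of the vector above or of its conjugate. A nonzero multiple has four consecutive bare spine vertices in its support. So the multiple is zero, and the set avoids $S$.

Between the two $\mathsf t$-vertices, Step 6 chooses only the first $\mathsf b$, where the value is zero.

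Thus CSA fails, by Proposition 1. Considering $\lfloor(n-4)/14\rfloor$ disjoint windows gives the bound. ∎

The constants in Theorems 3 and 4 are very small. These theorems are consistent with the experiments of [1] for $n\le100$, and show that the observed success rate cannot persist as $n$ grows.

## 5. Conclusion

Once bare spine vertices may lie in an MPCS, the eigenvalue behind Theorems 4 and 5 of [1] lets a caterpillar carry out arithmetic in $\mathbb Z[\varphi]$. No grammatical catalogue then contains all MPCSs. Under the random model of Section 4.2, each such catalogue misses linearly many of them with high probability. For templates in which variables may repeat, even the question of whether the leader number equals a given constant throughout the family is undecidable.

These results concern classifications and infinite families. The leader number of a single tree remains computable by rank tests, and we make no claim about the complexity of that task. We do not know whether Corollary 1 holds when each variable occurs only once in the template.
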